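# Restoring Pure Equilibria in Networked Public Goods Games through Few Edge Modifications

Claude

*Autonomous unpublished manuscript*

## Abstract

In a binary networked public goods game, each agent decides whether to invest based on how many of her neighbors do. Such a game may have no pure Nash equilibrium. We ask how many edges a principal must add or remove, at unit cost each, to create one. For arbitrary utility functions on an undirected network with $n$ agents and $m$ edges, we show that $O(\sqrt{mn})=O(n^{3/2})$ modifications suffice. This is tight for every $m\ge n$, even when each utility function is convex or concave. With removals alone, $n^2/4$ modifications can be necessary.

We also study the complexity of finding a modified network together with an equilibrium of it. With a budget of $cn^{3/2}$, for a small constant $c$, the problem is NP-hard under randomized reductions, even when no modification is needed. With a budget of $85n^{2-\epsilon}$, for any fixed $0<\epsilon\le 1/2$, it is PPAD-complete. With a slightly subquadratic budget, it can be solved in polynomial time.

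## 1 Introduction

Consider the residents of a street deciding whether to report suspicious activity. Some will make the effort only if too few of their neighbors do. Others will make it only if enough neighbors join them. When residents of both kinds live next to each other, there may be no outcome in which all are content with their decisions.

*Binary networked public goods games* model such situations. Kempe, Yu, and Vorobeychik [18] proposed that a principal steer these games by adding and removing edges. Their principal has a target, such as getting a given set of agents to invest, and they classify the complexity of reaching it at minimum cost. Some targets can be reached only by rebuilding the entire network.

We study a question that precedes the choice of a target: *how far can a network be from having any pure equilibrium at all?* Removing all $m$ edges always creates one, and it is not clear that much less will do. An agent may be willing to invest at only one exact number of investing neighbors, and a modification that satisfies one investor can upset another.

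We show that the worst case is $\Theta(\min\{m,\sqrt{mn}\})$ modifications (Theorems 5 and 9). Thus, in a network of average degree $d\ge 1$, the principal needs to change only $O(\sqrt d)$ edges per agent on average, whatever the utility functions. The resulting equilibrium is exact, although its level of investment is not controlled. The bound needs both additions and removals (Proposition 2).

The scale $n^{3/2}$ is also where the complexity of the principal's task changes, as Table 1 shows.

| Budget | Always sufficient? | Finding a network and an equilibrium |
|---|---|---|
| $n^{3/2-\epsilon}$ | no | NP-hard |
| $cn^{3/2}$ | no | NP-hard under randomized reductions |
| $85n^{3/2}$ to $85n^{2-\epsilon}$ | yes | PPAD-complete |
| $Cn^2(\log\log n/\log n)^{1/6}$ | yes | polynomial time |

*Table 1: Results for unit modification costs. Here $c,C>0$ are absolute constants and $\epsilon\in(0,1/2]$ is fixed.*

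The positive results allow arbitrary utility functions. The hardness results use only a mixture of convex and concave ones, and the first two rows hold even if the input is promised to have an equilibrium already.

The upper bound rests on an asymmetry: an edge between an investor and a non-investor affects only the non-investor. We therefore take a fixed point in which agents invest only if they have a safety margin, and round it to a set of investors. Non-investors can then be corrected one at a time. The main difficulty is that rounding pushes some investors beyond their margins. We show that their corrections can be spread over the other investors without starting a cascade.

**Related Work:** Deciding whether a pure equilibrium exists is NP-complete [23, 22], and the boundary of this hardness has been studied for fixed best-response patterns [12, 19]. These results separate zero modifications from one, and taking disjoint copies widens the gap to $n^{1-\epsilon}$. We determine the largest possible gap. Papadimitriou and Peng [21] proved PPAD-hardness for mixed equilibria on *directed* networks. We know of no earlier nontrivial worst-case bound on the number of modifications that restore a pure equilibrium.

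Closest in technique is work on *approximate* pure equilibria. Azrieli and Shmaya [6] obtain these in Lipschitz games by sampling a mixed equilibrium, and show near-tightness with a matching pennies game on a random sign matrix. Arieli and Babichenko [4] connect a majority version of that game to discrepancy. Our lower-bound gadget is a direct adaptation of these constructions. Goldberg and Katzman [13] show that finding approximate pure equilibria of Lipschitz games can be PPAD-complete.

Our utilities need not have a small Lipschitz constant, and our equilibria are exact. Moreover, rounding results such as the recently proved Beck–Fiala bound [15] control errors in terms of the maximum degree. We obtain the average degree by repairing large errors with edges.

Our PPAD-hardness proof starts from the recent hardness of quadratic min-max optimization, due to Bernasconi, Castiglioni, Celli, and Hollender [7]. Similar results were obtained concurrently by Anagnostides et al. [3].

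Finally, the idea of perturbing an instance until a stable outcome exists appears in other settings. Examples are graph stabilization for cooperative matching games [8], from which we take our terminology, and approximately feasible allocations and matchings [9, 20].

## 2 Model

### 2.1 Binary Networked Public Goods Game

We use the model of [18]. The $n$ players are the nodes $V$ of a simple undirected graph. Player $i$ chooses $x_i\in\{0,1\}$, where $1$ means investing. If $n_i$ of her neighbors invest, her utility is $g_i(x_i+n_i)-c_ix_i$, with $g_i$ non-decreasing. Ties are broken toward investing. Her behavior is therefore described by the *investment degree set*

$$D_i=\{z\in\{0,\dots,n-1\}: g_i(z+1)-g_i(z)\ge c_i\}.$$

Every subset of $\{0,\dots,n-1\}$ arises in this way. Convex functions give exactly the upward-closed sets, and concave functions the downward-closed ones [18, Section 2.3]. A set $I$ of investors is a *pure strategy Nash equilibrium* (PSNE) if, for every $i$, we have $i\in I$ exactly when $n_i\in D_i$.

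### 2.2 Network Modifications

The input graph $G'=(V,E')$ has $m$ edges, adjacency matrix $A$, neighborhoods $\mathcal N_i$, and degrees $d_i$.

**Definition 1.** A *stabilization* is a graph $G=(V,E)$ together with a PSNE $I$ of the game on $G$. Its *cost* is $|E\triangle E'|$. We write $\mathrm{stab}$ for the minimum cost of a stabilization. The problem $\mathrm{Stabilize}(B)$ asks for a stabilization of cost at most $B=B(n)$.

The empty graph has a PSNE, so $\mathrm{stab}\le m$. Without additions, this bound cannot be improved.

**Proposition 2.** *For every even $n\ge4$, there is a game that needs $m=n^2/4$ modifications if only removals are allowed, but is stabilized by a single addition. There is also a game that additions alone cannot stabilize.*

*Proof.* Take $K_{n/2,n/2}$, with $D_i=\{0\}$ on the left and $D_i=\{1,\dots,n-1\}$ on the right. Consider a PSNE on a subgraph. An investor on the right would need an investing neighbor on the left, who would then prefer not to invest. So nobody on the right invests, and hence everybody on the left does. The right players are then content only if no edge remains.

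If we instead add one edge between two right players, these two players form a PSNE.

For the second claim, take $K_n$ with one player of each of these two kinds and $D_i=\emptyset$ for all others. This game has no PSNE, and no edge can be added. ∎

### 2.3 Threshold Players and Deficits

A *threshold player* has a sign $\sigma_i\in\{\pm1\}$ and a real threshold $\tau_i$, and wants to invest exactly when $\sigma_i(n_i-\tau_i)\ge0$. She is convex if $\sigma_i=1$ and concave if $\sigma_i=-1$.

Given a set $I$, let $\xi_i=1$ for $i\in I$ and $\xi_i=-1$ otherwise. Let $n_i=|\mathcal N_i\cap I|$ be counted in the *input* graph, and write $a^+=\max(a,0)$. The *deficit* of $i$ is

$$\mathrm{def}_i(I)=\bigl(-\xi_i\sigma_i(n_i-\tau_i)\bigr)^+.$$

A stabilization $(G,I)$ must modify at least $\mathrm{def}_i(I)$ edges at $i$. Hence, in a game of threshold players,

$$\sum_i \mathrm{def}_i(I)\le 2\,|E\triangle E'|. \tag{1}$$

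## 3 Hardness Results

All games in this section consist of threshold players.

### 3.1 Games That Need Many Modifications

For $T\in\{\pm1\}^{K\times L}$, let $\mu(T)=\min_{y\in\{\pm1\}^L}\|Ty\|_1$. The game $F(T)$ has one concave player for each column and two convex players for each row. The first player of a row is adjacent to the columns where that row is $+1$, and the second to the columns where it is $-1$. Each threshold is half the player's degree. There are $2K+L$ players and $KL$ edges.

**Lemma 3.** *In $F(T)$, every set $I$ has total deficit at least $\mu(T)/4$.*

*Proof.* We have $n_i-\tau_i=(A\xi)_i/2$, so $4\,\mathrm{def}_i(I)=|(A\xi)_i|-\sigma_i\xi_i(A\xi)_i$. Every edge joins players of opposite signs, so $\sum_i\sigma_i\xi_i(A\xi)_i=0$. The total deficit is thus $\|A\xi\|_1/4$.

Let $y$ be the restriction of $\xi$ to the columns. Each entry of $Ty$ is the difference between the entries of $A\xi$ at the two players of that row. Hence $\|A\xi\|_1\ge\|Ty\|_1$. ∎

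The following facts use standard arguments, which we give in the appendix.

**Lemma 4.**

*(a) A uniformly random $T\in\{\pm1\}^{128L\times L}$ has $\mu(T)\ge8L^{3/2}$ with probability at least $1-(2/e)^L$.*

*(b) For every $\epsilon>0$, there is a sign matrix each of whose Kronecker powers $T\in\{\pm1\}^{K\times L}$ satisfies $L\le K$ and $\mu(T)\ge K^{3/2-\epsilon}$, with $K\ge2$.*

**Theorem 5.** *For all $n\ge2$ and $1\le m\le\binom n2$, there is a game of $n$ convex and concave players, on a bipartite graph with at most $m$ edges, with $\mathrm{stab}=\Omega(\min\{m,\sqrt{mn}\})$.*

*Proof.* Suppose that $m\ge n\ge257$, and let $L=\min(\lfloor m/n\rfloor,\lfloor n/257\rfloor)=\Theta(m/n)$. Take $T$ as in Lemma 4(a). Use $\lfloor n/(257L)\rfloor$ disjoint copies of $F(T)$, padded with isolated players. There are at most $nL\le m$ edges. By Lemma 3, every $I$ has total deficit $\Omega(n\sqrt L)=\Omega(\sqrt{mn})$. Now apply (1).

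If $m<n$ or $n<257$, use $\min(m,\lfloor n/2\rfloor)$ disjoint edges, each joining a convex and a concave player with thresholds $1/2$. Each edge contributes $1/2$ to the total deficit. ∎

### 3.2 $\mathrm{Stabilize}(cn^{3/2})$

**Theorem 6.** *For every fixed $\epsilon>0$, it is NP-hard to distinguish games with $\mathrm{stab}=0$ from games with $\mathrm{stab}>n^{3/2-\epsilon}$. Under randomized reductions, the same holds with $cn^{3/2}$ in place of $n^{3/2-\epsilon}$, for an absolute constant $c>0$. Both statements hold when every player is convex or concave.*

The idea is that a small outside influence gives $F(T)$ an equilibrium. A small set of players can therefore turn its entire deficit on or off.

*Proof.* We reduce from Independent Set. Let $H$ be a graph on $h$ nodes, and let $\kappa$ be the desired size.

Take $T$ such that $F(T)$ has $N$ players, where $N\ge(160h^2)^5$ is sufficiently large but polynomial in $h$. Let $A_F$ be the adjacency matrix of $F(T)$, and put

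$$g=\lceil N^{1/5}\rceil,\qquad U=g^4,\qquad M=8hU.$$

For any $N\times N$ zero-one matrix, the method of conditional expectations finds a sign vector of discrepancy at most $\sqrt{2N\ln(2N)}$ in polynomial time [2]. So we can compute $\xi^*\in\{\pm1\}^N$ with $\|A_F\xi^*\|_\infty<2g^3$. We extend $F(T)$ by two kinds of players.

*Switches.* Split the players of $F(T)$ into $g$ blocks of size at most $U$. Each block receives $g^3$ convex and $g^3$ concave switches, all with threshold $\kappa M-1$. There are $2U$ switches in total. For each player $i$ of $F(T)$:

- If $\sigma_i\xi_i^*=1$, join $i$ to the convex switches of her block.
- If $\sigma_i\xi_i^*=-1$, join $i$ to the concave switches of her block, and raise her threshold by $g^3$.

Call a convex switch *active* if she invests, and a concave switch *active* if she does not. When no switch is active, the players of $F(T)$ have the same values $n_i-\tau_i$ as in $F(T)$ alone. When all switches are active, these values are shifted by $\sigma_i\xi_i^*g^3$.

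*Node players.* Each node of $H$ becomes a group of $M$ concave players with threshold $2U$. Groups of adjacent nodes are completely joined, and every node player is adjacent to every switch.

The game has $n=N+2U+8h^2U\le2N$ players.

First, assume that $H$ has an independent set of size at least $\kappa$, and extend it to a maximal one. Let exactly its groups invest, make all switches active, and let $F(T)$ play $\xi^*$. An investing node player sees at most $2U$ investors, and any other node player sees at least $M>2U$. Each switch sees at least $\kappa M$ investors, so she wants to be active. Each player of $F(T)$ has

$$\xi_i^*\sigma_i(n_i-\tau_i)\ge g^3-|(A_F\xi^*)_i|/2>0.$$

This is a PSNE, so $\mathrm{stab}=0$.

Conversely, assume that $H$ has no such set, and consider any $I$. Call a node *heavy* if its group contains at least $4U$ investors. If two heavy nodes are adjacent, then at least $4U$ players have deficit at least $2U$. The total deficit is then at least $8U^2\ge N^{3/2}\ge\mu(T)$. Here we used $\mu(T)\le K\sqrt L$, which follows by averaging over $y$.

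Otherwise, at most $\kappa-1$ nodes are heavy, and each switch sees at most

$$(\kappa-1)M+4hU+U\le\kappa M-3U$$

investors. An active switch thus has deficit at least $U$. On the other hand, she changes the deficits of at most $U$ players of $F(T)$, by at most $1$ each. By Lemma 3, the total deficit is at least $\mu(T)/4$.

By (1), we conclude that $\mathrm{stab}\ge\mu(T)/8$. With a random $T$ as in Lemma 4(a), this is at least $L^{3/2}\ge(n/514)^{3/2}$ with probability $1-o(1)$. For a deterministic reduction, use Lemma 4(b) with $\epsilon/2$. Then $n\le6K$, so $\mu(T)/8>n^{3/2-\epsilon}$ for large $N$. ∎

### 3.3 $\mathrm{Stabilize}(85n^{2-\epsilon})$

For budgets of at least $85n^{3/2}$, a solution always exists (Section 4), but finding one remains hard. We use the following result.

**Theorem 7** ([7, Theorem 5.1])**.** *The following problem is PPAD-hard. The input consists of a polynomial $f(u)=\sum_{a<b}C_{ab}u_au_b+\sum_aC_au_a$ in $r$ variables with coefficients in $[-1,1]$, signs $\sigma_a\in\{\pm1\}$ marking the maximizing and minimizing variables, and an inverse-polynomial $\delta\in(0,1]$. The task is to find $u\in[0,1]^r$ with*

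$$\sigma_a\,\partial_af(u)\,(u'-u_a)\le\delta\qquad\text{for all }a\text{ and all }u'\in[0,1]. \tag{2}$$

**Theorem 8.** *For every fixed $\epsilon\in(0,1/2]$, $\mathrm{Stabilize}(85n^{2-\epsilon})$ is PPAD-hard, even when every player is convex or concave.*

*Proof.* We represent each variable by the fraction of investors in a large group. Edges cannot have negative weight, so a second group represents the complement of the variable. A third group ties the two together, as in the copy gadget of [16].

*Groups and weights.* Set $C_{ba}=C_{ab}$, $C_{aa}=0$, $W=6r$, and $\gamma=\delta/(10r)$. For each $a$, create groups $P_a$ and $\bar P_a$ of sign $\sigma_a$, and a group $\Lambda_a$ of sign $-\sigma_a$. Pairs of groups have the following symmetric weights $w$, with all other weights $0$:

- $C_{ab}^+$ for $(P_a,P_b)$ and for $(\bar P_a,\bar P_b)$;
- $(-C_{ab})^+$ for $(P_a,\bar P_b)$;
- $W$ for $(\Lambda_a,P_a)$ and for $(\Lambda_a,\bar P_a)$.

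Define offsets $\theta(P_a)=W/2-2C_a-\sum_bC_{ab}$, $\theta(\bar P_a)=W/2$, and $\theta(\Lambda_a)=W$. When a fraction $y(\Gamma)$ of each group $\Gamma$ invests, let

$$h(\Gamma)=\sum_{\Gamma'}w(\Gamma,\Gamma')\,y(\Gamma')-\theta(\Gamma).$$

Write $u_a,\bar u_a,\lambda_a$ for the fractions in $P_a,\bar P_a,\Lambda_a$. Then $h(\Lambda_a)=W(u_a+\bar u_a-1)$. Both $h(P_a)$ and $h(\bar P_a)$ are within $2r$ of $W(\lambda_a-1/2)$, and

$$h(P_a)-h(\bar P_a)=2\,\partial_af(u)+\sum_bC_{ab}(1-u_b-\bar u_b). \tag{3}$$

*The network.* Each group is a copy of $\mathbb F_q^2$, for a prime $q$ chosen below, so $n=3rq^2$. Players in $\Gamma$ have threshold $q^2\theta(\Gamma)/W$. For $t\in\mathbb F_q$, let $M_t$ be the symmetric zero-one matrix that joins $(\alpha,\beta)$ to $(\alpha',\beta')$ when $\alpha\alpha'+\beta+\beta'=t$. Two groups of weight $w$ are connected by the bipartite graph $\sum_{0\le t<\lfloor qw/W\rfloor}M_t$.

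Each $M_t$ is $q$-regular. Two distinct points have one common neighbor if their first coordinates differ, and none otherwise. Thus $M_t^2$ is $q$ times the identity, plus the all-ones matrix, minus a positive semidefinite matrix. So $M_t$ has norm at most $\sqrt q$ on vectors orthogonal to $\mathbf 1$.

Consequently, a zero-one vector $x$ with mean $y$ satisfies $\|M_tx-qy\mathbf1\|_1\le q^{5/2}$. We sum over at most $q$ values of $t$, allow an error of $q^3$ for the floor, and sum over the $3r$ groups. For every set of investors and every $\Gamma$, this gives

$$\sum_{i\in\Gamma}\bigl|(n_i-\tau_i)-q^2h(\Gamma)/W\bigr|\le6rq^{7/2}.$$

Now take a stabilization of cost at most $B=85n^{2-\epsilon}$. By (1), a group with sign $\sigma$, fraction $y$, and value $h$ satisfies

$$(1-y)(\sigma h)^++y(-\sigma h)^+\le W\bigl(2Bq^{-4}+6rq^{-1/2}\bigr).$$

Since $Bq^{-4}=O(r^2q^{-2\epsilon})$, a polynomially large $q$ makes the right side at most $\gamma^2$. Hence

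$$\sigma h\ge\gamma\ \Rightarrow\ y\ge1-\gamma,\qquad\quad \sigma h\le-\gamma\ \Rightarrow\ y\le\gamma. \tag{4}$$

*Decoding.* We claim that $|u_a+\bar u_a-1|\le\gamma$. Suppose that $u_a+\bar u_a-1>\gamma$. Applying (4) to $\Lambda_a$ gives $\sigma_a(\lambda_a-1/2)\le\gamma-1/2$. So $\sigma_ah(P_a)$ and $\sigma_ah(\bar P_a)$ are both at most $2r+6r(\gamma-1/2)\le-\gamma$. By (4), $u_a,\bar u_a\le\gamma$, a contradiction. The case $u_a+\bar u_a-1<-\gamma$ is symmetric.

If $\sigma_a\partial_af(u)\ge\delta$, then (3) gives $\sigma_a(h(P_a)-h(\bar P_a))\ge2\delta-r\gamma\ge2\gamma$. By (4), either $u_a\ge1-\gamma$ or $\bar u_a\le\gamma$. In both cases $u_a\ge1-2\gamma$. Since $|\partial_af|\le r$, condition (2) holds for $a$. The case $\sigma_a\partial_af(u)\le-\delta$ is symmetric, and (2) is immediate when $|\partial_af(u)|<\delta$. ∎

## 4 Existence and Tractable Cases

From now on, the sets $D_i$ are arbitrary. Our main result is the following.

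**Theorem 9.** *Every game satisfies $\mathrm{stab}\le120\sqrt{mn}\le85n^{3/2}$. The problem of finding a stabilization of cost at most $120\sqrt{mn}$ is in PPAD.*

We first show how to round fractional investments (Section 4.1) and how to repair the investors' degrees (Section 4.2). We then construct a fractional profile to which these steps apply (Section 4.3). Running-time claims assume rational inputs. For a vector $u$ and a set $S$, we write $u(S)=\sum_{j\in S}u_j$.

### 4.1 Choosing the Investors

**Lemma 10.** *Let $p\in[0,1]^V$ have integer sum $s\ge1$. Put $z=Ap$ and $v_i=1+\min(z_i,s-z_i)$. In polynomial time, one can find a set $I$ of size $s$, containing every $i$ with $p_i=1$ and no $i$ with $p_i=0$, such that the errors $e_i=|\mathcal N_i\cap I|-z_i$ satisfy*

$$\sum_{i\in V}e_i^2/v_i\le4n\qquad\text{and}\qquad\sum_{i\in I}e_i^2/v_i\le8s.$$

The second sum ranges over the set being chosen. To control it, we first shrink the support of $p$ and then use pipage rounding [1].

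*Proof.* Let $S_i$ be whichever of $\mathcal N_i$ and $V\setminus\mathcal N_i$ has smaller mass under $p$, so that $p(S_i)=v_i-1$. For any $I$ of size $s$, we have $e_i^2=(|S_i\cap I|-p(S_i))^2$.

Partition the support of $p$ into singletons, and repeatedly merge two parts whose total mass is at most $1$. At the end, at most one part has mass at most $1/2$, so there are $g\le2s$ parts. Players with $p_i=1$ remain singletons.

Independently in each part, choose a representative with probability proportional to $p$. Let $J$ be the set of representatives, and let $y$ place the whole mass of each part on its representative.

Then $y(S_i)$ is a sum of independent $[0,1]$-valued variables, one per part. Its mean is $p(S_i)$, and its variance is at most $p(S_i)$. Conditioning on $i\in J$ fixes one summand. This moves the mean by at most $1$ and does not increase the variance. Define

$$\psi_i(u)=\bigl(u(S_i)-p(S_i)\bigr)^2+\sum_{j\in S_i}u_j(1-u_j).$$

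At $u=y$, each of the two terms has expectation at most $v_i$, with or without conditioning on $i\in J$. Therefore

$$\Psi_J(u)=\frac1n\sum_{i\in V}\frac{\psi_i(u)}{v_i}+\frac1g\sum_{i\in J}\frac{\psi_i(u)}{v_i}$$

satisfies $\mathbb E\,\Psi_J(y)\le4$. After expansion, each term of $\Psi_J(y)$ depends on the choices in at most three parts. The method of conditional expectations thus finds $J$ with $\Psi_J(y)\le4$ in polynomial time.

Fix this $J$, and start from $u=y$. While $u$ is not integral, it has two fractional coordinates, because its sum is an integer. Consider the segment in $[0,1]^V$ on which only these two coordinates vary, with their sum held fixed.

The squares $u_j^2$ cancel in $\psi_i$, so $\Psi_J$ is multilinear with nonnegative quadratic coefficients. It is therefore concave on the segment. We move to an endpoint at which $\Psi_J$ is no larger, which makes another coordinate integral.

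We end at the indicator vector of a set $I\subseteq J$ of size $s$. There, $\psi_i=e_i^2$ and $\Psi_J\le4$, which gives both inequalities. ∎

### 4.2 Repairing the Investors' Degrees

Lemma 10 controls errors only on average, whereas an equilibrium must satisfy every investor. The next lemma turns the average guarantee into one for each node.

**Lemma 11.** *Let $H$ be a graph on $s$ nodes, with targets $z_i\in[0,s]$. Put $e_i=\deg_H(i)-z_i$ and $v_i=1+\min(z_i,s-z_i)$, and assume that $\sum_ie_i^2/v_i\le8s$. Let $k\ge1$ and $r_i=k+z_i/k$. In polynomial time, one can find at most $5ks$ edge modifications after which every node $i$ has degree within $10r_i$ of $z_i$.*

*Proof.* Let $q_i=e_i^2/(8v_i)$, so that $\sum_iq_i\le s$. Let $\eta_i=(|e_i|-2r_i)^+$. From $(|e_i|-4r_i)^2\ge0$ and $v_i\le kr_i$, we get

$$\eta_i\le q_iv_i/r_i\le kq_i. \tag{5}$$

We first modify edges fractionally. Each node spreads her correction evenly over all pairs available to her.

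*Removals.* If $e_i>2r_i$, let $\alpha_i=\eta_i/\deg_H(i)<1$. In this case $\deg_H(i)\ge v_i$, so (5) gives $\alpha_i\le q_i/k$. For all other nodes, let $\alpha_i=0$.

Give each edge $ij$ of $H$ the weight $h_{ij}=1-\max(\alpha_i,\alpha_j)$, and each non-edge the weight $0$. Write $h(i)=\sum_{j\ne i}h_{ij}$. Let $\ell_i$ be the sum of $\alpha_j$ over the neighbors $j$ of $i$, which bounds the weight that they take away from $i$. Then

$$\ell_i\le s/k,\qquad\sum_i\ell_i=\sum_j\alpha_j\deg_H(j)\le\sum_j\eta_j\le ks. \tag{6}$$

In particular, the total weight removed is at most $ks$. Since $(1-\alpha_i)\deg_H(i)$ lies between $z_i-2r_i-\eta_i$ and $z_i+2r_i$, we have

$$z_i-2r_i-\eta_i-\ell_i\le h(i)\le z_i+2r_i. \tag{7}$$

*Additions.* Let $\delta_i=(z_i-4r_i-h(i))^+$. By (7), $\delta_i\le(\eta_i+\ell_i-2r_i)^+$, and so $\sum_i\delta_i\le2ks$. If $\delta_i>0$, the weight that can still be added at $i$ is

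$$\rho_i=\sum_{j\ne i}(1-h_{ij})=s-1-z_i+4r_i+\delta_i\ge1+(s-z_i)+\delta_i.$$

In this case let $\beta_i=\delta_i/\rho_i<1$, and otherwise let $\beta_i=0$. We claim that $\beta_i\le2(kq_i+\ell_i)/s$. For $\delta_i>0$, there are two cases.

- If $z_i\le s/2$, then $\rho_i\ge s/2$ and $\delta_i\le kq_i+\ell_i$.
- If $z_i>s/2$, then $2r_i\ge s/k\ge\ell_i$, so $\delta_i\le\eta_i$. As $\rho_i\ge v_i$, (5) gives $\beta_i\le q_i/r_i\le2kq_i/s$.

Summing the claim and using (6) gives $\sum_i\beta_i\le4k$. Define

$$h'_{ij}=h_{ij}+\max(\beta_i,\beta_j)(1-h_{ij}).$$

This adds total weight at most $\sum_i\delta_i\le2ks$, and

$$h(i)+\delta_i\le h'(i)\le h(i)+\delta_i+4k.$$

Now $h(i)+\delta_i=\max(h(i),z_i-4r_i)$ lies in $[z_i-4r_i,\,z_i+2r_i]$. Hence $|h'(i)-z_i|\le6r_i$.

*Rounding.* By integrality of network flows, the entries of a matrix can be rounded up or down in polynomial time so that every row sum and column sum changes by less than $1$. Writing weights on node pairs as an upper triangular matrix, we can thus round them so that each node's total changes by at most $2$. The overall total then changes by at most $s$.

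Apply this once to the weights $1-h'_{ij}$ on the edges of $H$, to select the removals. Apply it again to the weights $h'_{ij}$ on the non-edges, to select the additions. These weights sum to at most $3ks$, so we make at most $3ks+2s\le5ks$ modifications. Each degree ends within $6r_i+4\le10r_i$ of its target. ∎

### 4.3 Existence and Membership in PPAD

We want a player to abstain whenever some count $b\notin D_i$ is close to her anticipated number of investing neighbors. However, the principal can give her $b$ investing neighbors only if at least $b$ players invest. The fixed point must therefore also track total investment.

Fix an integer $k\ge1$, and let $w_i=12(k+d_i/k)$. Write $\langle a\rangle$ for $a$ clipped to $[0,1]$. For an anticipated count $\zeta_i$ and a total investment $t$, define

$$\phi_i(\zeta_i,t)=1-\max_{b\in\{0,\dots,n-1\}\setminus D_i}\ \min\Bigl\{\bigl\langle2-|b-\zeta_i|/w_i\bigr\rangle,\ \langle t-b\rangle\Bigr\},$$

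where an empty maximum is $0$. This function is continuous, non-increasing in $t$, and $1/(12k)$-Lipschitz in $\zeta_i$.

For each $\zeta\in\mathbb R^V$, the equation $t=\sum_i\phi_i(\zeta_i,t)$ therefore has a unique solution $t(\zeta)\in[0,n]$. Its right side is piecewise linear in $t$ with $O(n^2)$ pieces, so $t(\zeta)$ can be computed exactly in polynomial time. Let $\Phi(\zeta)=(\phi_i(\zeta_i,t(\zeta)))_{i\in V}$.

**Lemma 12.**

*(a) For all $\zeta,\zeta'$, we have $\|\Phi(\zeta)-\Phi(\zeta')\|_1\le\|\zeta-\zeta'\|_1/(6k)$.*

*(b) Given $\zeta$ with $\|A\Phi(\zeta)-\zeta\|_\infty\le k$, one can compute in polynomial time a stabilization of cost at most $34nk+49m/k$.*

*Proof.* (a) Assume that $t(\zeta)\le t(\zeta')$. Let $\Delta=\|\zeta-\zeta'\|_1/(12k)$ and $u_i=\phi_i(\zeta'_i,t(\zeta))$. Then $\|\Phi(\zeta)-u\|_1\le\Delta$. Also, $u\ge\Phi(\zeta')$ in every coordinate, so

$$\|u-\Phi(\zeta')\|_1=u(V)-t(\zeta')\le t(\zeta)+\Delta-t(\zeta')\le\Delta.$$

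(b) Let $t=t(\zeta)$ and $s=\lfloor t\rfloor$. At most $s$ coordinates of $\Phi(\zeta)$ equal $1$. We can thus decrease its fractional coordinates, by less than $1$ in total, to obtain a vector $p$ with sum $s$. The vector $z=Ap$ satisfies $|z_i-\zeta_i|\le2k$ and $z_i\le\min(d_i,s)$.

Choose $I$ by Lemma 10, and apply Lemma 11 to $G'[I]$. If $s=0$, take $I=\emptyset$ instead; all errors $e_i$ are then $0$.

Consider an investor $i$, and let $b$ be her new number of investing neighbors. Then $|b-\zeta_i|\le10r_i+2k\le w_i$ and $b\le s-1\le t-1$. If $b\notin D_i$, these inequalities would give $\Phi_i(\zeta)=0$, and hence $i\notin I$. So $b\in D_i$.

Next, consider a non-investor $i$. Since $\Phi_i(\zeta)<1$, there is a count $b\notin D_i$ with $|b-\zeta_i|<2w_i$ and $b<t$. In particular, $b\le s=|I|$. Add or remove edges between $i$ and $I$ until she has exactly $b$ investing neighbors. This takes at most $|e_i|+2k+2w_i$ modifications and changes no other player's count. Once this is done for all non-investors, $I$ is a PSNE.

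To bound the cost, use the AM–GM inequality, Lemma 10, and $v_i\le1+d_i$:

$$\sum_i|e_i|\le\frac12\sum_i\Bigl(\frac{ke_i^2}{v_i}+\frac{v_i}k\Bigr)\le3nk+\frac mk.$$

Also, $\sum_i2w_i=24nk+48m/k$. Adding the terms $2k$ and the at most $5kn$ modifications inside $I$ gives $34nk+49m/k$. ∎

*Proof of Theorem 9.* If $m<n$, remove all edges. Otherwise, let $k=\lceil\sqrt{m/n}\rceil\le2\sqrt{m/n}$. By Lemma 12(a), $p\mapsto\Phi(Ap)$ is a continuous map from $[0,1]^V$ to itself, so Brouwer's theorem gives a fixed point $p$. Lemma 12(b), applied to $\zeta=Ap$, yields a stabilization of cost at most $117\sqrt{mn}$.

For this last step, it suffices that $\|\Phi(Ap)-p\|_\infty\le1/n$. Finding such an approximate fixed point is in PPAD for any polynomial-time computable map of the cube with a polynomially bounded Lipschitz constant [11]. Our map has both properties. ∎

Together with Theorem 8, this shows that $\mathrm{Stabilize}(85n^{2-\epsilon})$ is PPAD-complete for every fixed $\epsilon\in(0,1/2]$.

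### 4.4 Tractability with a Slightly Subquadratic Budget

When $k$ is large, $\Phi$ varies slowly. A suitable $\zeta$ can then be found by exhaustive sampling, in the manner of Arora, Karger, and Karpinski [5].

**Theorem 13.** *For every game, a stabilization of cost $O\bigl(n^2(\log\log n/\log n)^{1/6}\bigr)$ can be found in deterministic polynomial time.*

*Proof.* We may assume that $n$ is large. Let $r=\lfloor\log n/\log\log n\rfloor$ and $k=\lceil nr^{-1/6}\rceil\le n$. Let $p^*$ be a fixed point of $p\mapsto\Phi(Ap)$, and let $\zeta^*=Ap^*$. Choose a prime $q\in[n,2n]$. Pad $A$ with zero columns and $p^*$ with zeros, so that the columns $A_j$ are indexed by $\mathbb F_q$.

For uniformly random $a,b\in\mathbb F_q$, the indices $j_l=a+bl$, for $l=1,\dots,r$, are uniform and pairwise independent. So $\frac qr\sum_lp^*_{j_l}A_{j_l}$ has mean $\zeta^*$, and each coordinate has variance at most $q^2/r$. For some $a,b$, its $\ell_1$ distance from $\zeta^*$ is thus at most $nq/\sqrt r$. Rounding each coefficient $p^*_{j_l}$ to a multiple of $1/r$ adds at most $nq/r$.

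Enumerate all $q^2(r+1)^r=n^{O(1)}$ choices of $a$, $b$, and rounded coefficients. One resulting vector $\hat\zeta$ satisfies

$$\|\hat\zeta-\zeta^*\|_1\le4n^2/\sqrt r\le4k^3/n.$$

By Lemma 12(a), $\|\Phi(\hat\zeta)-p^*\|_1\le2k^2/(3n)$. Hence $\zeta=A\Phi(\hat\zeta)$ satisfies $\|\zeta-\zeta^*\|_\infty\le2k/3$ and $\|\zeta-\zeta^*\|_1\le2k^2/3$. Applying Lemma 12(a) again gives $\|\Phi(\zeta)-p^*\|_1\le k/9$, and so

$$\|A\Phi(\zeta)-\zeta\|_\infty\le k/9+2k/3\le k.$$

The algorithm tests each candidate for the condition of Lemma 12(b), and applies that lemma to one that passes. The cost is $O(nk+m/k)=O(n^2r^{-1/6})$. ∎

## 5 Conclusion

A networked public goods game can lack a pure equilibrium, but it is always within $O(\sqrt{mn})$ edge additions and removals of having one. When the average degree is large, this is a small fraction of the network. Finding such a modification together with its equilibrium is harder: unless $\mathrm{PPAD}\subseteq\mathrm{FP}$, no polynomial-time algorithm can guarantee even $O(n^{2-\epsilon})$ modifications.

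Several questions remain. First, can the upper bound be refined to $O(\sum_i\sqrt{d_i})$, which is smaller for irregular networks? Second, one addition can replace quadratically many removals, and it would be useful to know the full tradeoff between the two operations. Third, our lower bounds use players with different utility functions. The worst case for a single fixed best-response pattern, as studied in [12, 14, 19], may be much smaller. The same question can also be asked for the directed games of [10, 21].

## A Appendix

We prove Lemma 4. Part (a) is a variant of [6, Lemma 4.1], and part (b) uses the tensoring idea of [17].

*Proof of Lemma 4.* Fix a unit vector $y\in\mathbb R^L$, and let $X$ be its inner product with a random sign vector. Then $\mathbb EX^2=1$ and $\mathbb EX^4\le3$, so the Paley–Zygmund inequality gives $\Pr[|X|\ge1/2]\ge3/16$.

Call $T\in\{\pm1\}^{K\times L}$ *good for $y$* if at least $K/8$ entries of $Ty$ have absolute value at least $1/2$. By Hoeffding's inequality, a random $T$ fails to be good for $y$ with probability at most $e^{-K/128}$.

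(a) Take $K=128L$ and a union bound over the $2^L$ normalized sign vectors. If $T$ is good for all of them, then $\mu(T)\ge K\sqrt L/16=8L^{3/2}$.

(b) The unit sphere in $\mathbb R^{L_0}$ has a $1/(4\sqrt{L_0})$-net of size at most $(9\sqrt{L_0})^{L_0}$. So for some $K_0=O(L_0\log L_0)$ with $K_0\ge L_0$, there is a $K_0\times L_0$ sign matrix $T_0$ that is good for every point of the net. Moving a unit vector to a nearest net point changes each entry of its image by at most $1/4$. Therefore $\|T_0y\|_1\ge(K_0/32)\|y\|_2$ for all real $y$.

Inequalities of this form multiply under Kronecker products. Suppose that $\|Sy\|_1\ge a\|y\|_2$ and $\|S'y\|_1\ge a'\|y\|_2$ for all $y$. For a matrix $Y$ with columns $Y_j$, using entrywise norms,

$$\|SYS'^{\top}\|_1\ge a'\sum_i\|(SY)_{i,\cdot}\|_2\ge a'\Bigl(\sum_j\|SY_j\|_1^2\Bigr)^{1/2}\ge aa'\|Y\|_2.$$

The middle step is the triangle inequality, applied to the rows of $SY$ after taking absolute values of their entries.

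It follows that $\mu(T_0^{\otimes l})\ge(K_0\sqrt{L_0}/32)^l$ for all $l\ge1$. For $L_0$ large enough in terms of $\epsilon$, we have $K_0\sqrt{L_0}/32\ge K_0^{3/2-\epsilon}$, which proves the claim. ∎
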